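# How Many Times Must a Network Be Pruned? The Exact Trade-off between Mask Updates and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning during training differs from pruning before or after training in that the mask is chosen several times. We determine what each additional choice is worth. The label depends on $k$ of $d$ Gaussian inputs, and the learner alternates gradient training with $r$ rounds of TopK magnitude pruning. From the Hermite support of the target we compute an integer $\tau_r$. For generic targets, we prove that the sample complexity is $d^{1-1/\tau_r}$ up to a factor $\log^2 d$. The upper bound is attained by SGD on a two-layer ReLU network of constant width. The lower bound needs no genericity, allows unlimited computation between prunings, and applies whenever the masks use a vanishing fraction of the inputs and the layer is not too wide. For a chain of $k$ pairwise interactions the exponent is $1-1/\lceil k/r\rceil$. For every $r$ and $\delta>0$ there is a target on which one more pruning lowers the sample complexity from more than $d^{1-\delta}$ to $O(\log^2 d)$.

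## 1. Introduction

A network can be pruned before training (PBT), during training (PDT), or after training (PAT). PDT methods such as RigL (Evci et al., 2020) and AC/DC (Peste et al., 2021) let removed weights grow back and then prune again. The number of these mask updates is set by experiment.

Ren et al. (2026) ask why PDT works. They study gradient descent with periodic TopK pruning of each filter of a two-layer ReLU network, and describe a range of $K$ in which pruning suppresses noise and keeps the signal. In their data model each signal coordinate is directly correlated with its label. It therefore appears in the first gradient, which is where their pruning argument locates it. Neither the model nor the resulting bounds distinguish one mask update from many.

The distinction matters when a feature becomes informative only in combination with other features. This leads to our question:

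*If a network may be pruned $r$ times during training, how many samples does it need?*

Our contributions are as follows.

- We assign a cost to each relevant input, given the inputs already found. With $O(d^{1-1/(\tau+1)})$ samples, a pruning step can find only inputs of cost at most $\tau$, however the network was trained within a broad class (Theorem 4.2).
- With $O(d^{1-1/\tau}\log^2d)$ samples, SGD with TopK pruning on a ReLU network finds exactly those inputs, in every round (Theorem 4.3).
- Together these results give the sample exponent for every $r$, and show that each further round can be worth almost a factor $d$ (Corollaries 4.4 and 4.5). Over the whole range of sparsity that we treat, a larger $K$ does not improve the exponent.

**Notation.** The target is fixed and $d\to\infty$. Constants $C,c$ may depend on all fixed parameters. "With high probability" means with probability $1-o(1)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. Functions on $\mathbb R^k$ are integrated against the standard Gaussian measure. For a multi-index, $|\alpha|=\sum_l\alpha_l$. The data matrix $X$ has rows $x_i$ and columns $X_j$. For a set $I$ of columns, $G_I=X_IX_I^\top$.

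## 2. Related Work

**Sparse Training and Dynamic Pruning.** Yang et al. (2025) analyze a random mask fixed at initialization, and Kumar et al. (2024) give barriers to pruning at initialization in terms of interpolation. The closest sample complexity result is that of Vural & Erdogdu (2024). They prune once, using gradients at $d$ coordinate-wise probes, and match correlational query bounds for a class of sparse index models. Chen et al. (2026) treat sparse single-index models at width $d$. Fridovich-Keil & Pilanci (2025) prove that hard thresholding recovers planted sparse networks in a convex reformulation. Peste et al. (2021) and Nittala et al. (2026) prove convergence of alternating schedules under restricted smoothness and Polyak–Łojasiewicz assumptions. Our schedule is of their type, and Nittala et al. also interpret it as consolidation followed by support expansion. None of these works determines how sample size depends on the number of mask updates.

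**Theory of Feature Learning.** Rotation invariance makes dense training need about $d$ samples on sparse targets (Ng, 2004; Warmuth et al., 2024). We borrow the reduction to a randomly rotated Bayesian problem from this line of work. Abbe et al. (2022) show that generic merged-staircase functions are learned from $O(d)$ samples. Our upper bound adapts their expansion of the weights as polynomials in the target's coefficients. Zhu et al. (2025) learn such functions from about $\sqrt d$ samples with iteratively reweighted kernels. Troiani et al. (2024) characterize weak learning of multi-index models when $n$ is proportional to $d$. Pruning instead depends on correlations of order $d^{-1/2}$ at $n\ll d$, which vanish in that limit.

## 3. Problem Setup

**Definition 3.1 (Data).** Let $f\in C^2(\mathbb R^k)$ depend on all its arguments, have bounded first and second derivatives, and satisfy $\sup|f|<1$. A sample $(x,y)\sim\mathcal D$ is generated as follows.

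1. The input is $x\sim\mathcal N(0,I_d)$.
2. The label $y\in\{\pm1\}$ has conditional mean $f(x):=f(x_{[k]})$.

Our algorithm treats all coordinates alike, so placing the relevant ones first loses nothing. For $A\subseteq[k]$ put $f_A=\mathbb E[f\mid x_A]$. Then $\|f-f_A\|_2>0$ unless $A=[k]$.

**Network architecture and loss function.** With $\sigma(z)=\max\{z,0\}$ and fixed signs $a_s$, the network is
$$F(x)=\frac1m\sum_{s=1}^m a_s\,\sigma\big(\langle w_s,x\rangle+\tfrac12\big).$$
The population loss is $L_{\mathcal D}(F)=\mathbb E\log(1+e^{-yF(x)})$. Its minimum $L^*$ over all functions is attained at $2\operatorname{artanh}f$. Pinsker's inequality gives
$$L_{\mathcal D}(F)-L^*\ge\tfrac12\,\mathbb E\big(\tanh(F(x)/2)-f(x)\big)^2.\tag{1}$$

**Training algorithm.** A step of size $\gamma$ draws a fresh batch of $B$ samples and updates
$$w_s\leftarrow w_s+\frac{\gamma a_s}{B}\sum_{i=1}^B\big(y_i-\tanh(F(x_i)/2)\big)\,\sigma'\big(\langle w_s,x_i\rangle+\tfrac12\big)\,x_i .\tag{2}$$
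This is SGD on the logistic loss with learning rate $2m\gamma$. Given integers $\tau\ge1$ and $K\ge2k$, set
$$B=\lceil d^{1-1/\tau}\log^2d\rceil,\qquad \eta=d^{-1/(2\tau)},\qquad \lambda=1/\log\log d .$$
The filters start as random unit vectors supported on a common, uniformly random set $E_0$ of $\lfloor K/2\rfloor$ coordinates. *Alternating TopK SGD* repeats the following round $r$ times.

1. Take $\tau-1$ dense steps of size $\eta$.
2. Take one dense step of size $\lambda$. In each filter, keep the $K$ entries of largest magnitude and set the others to zero.
3. Take $\tau-1$ steps of size $\lambda$ on the kept entries only.

For $\tau=1$ this is SGD with TopK after every step. At the end we *retrain* the sparse network. The kept weights and the biases are redrawn independently from $\mathcal N(0,1)$, and the output weights are fitted by projected SGD.

**General TopK pruning strategies.** The lower bound covers much more than this algorithm. It uses only the signal–noise decomposition of Cao et al. (2022) and Ren et al. (2026): gradient steps add linear combinations of training inputs to a filter.

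**Definition 3.2 ($r$-round procedure).** A procedure of width $m$ and budget $L\ge1$ receives $n$ samples and maintains a set $E_t\subseteq[d]$ of *exposed* coordinates. The set $E_0$ is uniformly random of a prescribed size, possibly zero. The *view* at time $t$ consists of a private random seed, the labels, $XX^\top$, the positions of all entries kept so far, $E_t$, and $X_{E_t}$. Round $t=1,\dots,r$ has three parts.

1. By any measurable rule applied to its view, the procedure chooses vectors $\rho^{(s)}\in\mathbb R^n$ and vectors $w_s^\circ$ supported on $E_{t-1}$. These define the filters $w_s=X^\top\rho^{(s)}+w_s^\circ$, $s\le m$. It also partitions the filters into groups and gives each group a quota.
2. In each group, the nonzero entries of largest magnitude are kept, up to the quota. Ties are broken in a fixed order.
3. The coordinates of the kept entries are added to $E_{t-1}$ to form $E_t$.

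We require $|E_r|\le L$. The prediction $F(x)$ is any measurable function of the final view, $Xx$ and $x_{E_r}$.

The preactivations $Xw_s$ can be computed from the view. The definition therefore includes GD and SGD with any loss, any later layers, momentum, weight decay, data reuse, masked fine-tuning and rewinding, run for any length of time. Gaussian initialization is obtained from $m$ extra samples whose labels are ignored. Pruning may be per filter or global. Growth by gradient magnitude is included by counting gradients as filters.

Dense training and PBT with a random mask have $r=0$. One-shot PAT followed by retraining has $r=1$. The definition excludes coordinate-wise optimizers such as Adam, $\ell_1$ penalties on unexposed weights, and pruning scores other than magnitude.

**Definition 3.3 (Cost).** Let $\hat f(\alpha)=\mathbb E[f\,\mathrm{He}_\alpha]$, where $\mathrm{He}_\alpha$ is the monic Hermite polynomial. Let $\mathcal M_j$ be the set of coordinate-wise minimal $\beta\in\mathbb N^k$ with $\hat f(\beta+e_j)\ne0$. It is finite by Dickson's lemma. For $A\subseteq[k]$, put $N_A(j)=0$ for $j\in A$, and otherwise
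$$N_A(j)=1+\min_{\beta\in\mathcal M_j}\sum_l\beta_lN_A(l),\tag{3}$$
with $0\cdot\infty=0$. This determines the coordinates of cost $1,2,\dots$ in turn. The remaining ones have cost $\infty$. Define
$$A_0(\tau)=\emptyset,\qquad A_t(\tau)=\{j:N_{A_{t-1}(\tau)}(j)\le\tau\},\qquad \tau_r=\inf\{\tau\ge1:A_r(\tau)=[k]\}.$$

**Definition 3.4 (Generic target).** Let $\Phi$ be the standard normal distribution function. For $\alpha\in\bigcup_j(\mathcal M_j+e_j)$ put $\vartheta_\alpha=\hat f(\alpha)\,\Phi^{(|\alpha|-1)}(1/2)$. We call $f$ *generic* if no nonzero polynomial with nonnegative rational coefficients vanishes at $\vartheta$.

No derivative of $\Phi$ vanishes at $1/2$, because rational roots of monic integer polynomials are integers. Genericity thus holds for almost every value of these finitely many Hermite coefficients. It also holds whenever all $\vartheta_\alpha$ are positive.

## 4. Main Results

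*Condition* 4.1. For a sufficiently small constant $c>0$ depending only on $f$:

1. The budget satisfies $L=o(d)$.
2. The width and the number of rounds satisfy $mr\le(d/L)^c$.

The first requirement cannot be weakened in part 1 of the next theorem. A random mask of constant density contains all relevant inputs with constant probability.

**Theorem 4.2 (Limits of pruning).** *Fix any $f$ as in Definition 3.1 and an integer $\tau\ge1$. Under Condition 4.1, every $r$-round procedure with $n=O(d^{1-1/(\tau+1)})$ samples satisfies the following.*

1. *With high probability, $E_t\cap[k]\subseteq A_t(\tau)$ for all $t\le r$.*
2. *The test loss obeys $\mathbb E L_{\mathcal D}(F)-L^*\ge\frac12\|f-f_{A_r(\tau)}\|_2^2-o(1)$.*

SGD on a ReLU network reaches this limit in every round.

**Theorem 4.3 (TopK SGD attains them).** *Let $f$ be generic, and fix $\tau,r,m\ge1$ and $K\ge2k$. Alternating TopK SGD uses $O(d^{1-1/\tau}\log^2d)$ samples and satisfies the following.*

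1. *With high probability, for all $t\le r$, the relevant coordinates kept by each filter in round $t$ are exactly $A_t(\tau)$.*
2. *Let $A_r(\tau)=[k]$ and $\epsilon>0$. If $m\ge m_0(f,K,\epsilon)$, retraining on $O(1)$ further samples gives $\mathbb EL_{\mathcal D}(F)-L^*\le\epsilon$ for all large $d$.*

Applying the two theorems with $\tau=\tau_r-1$ and $\tau=\tau_r$ gives the exponent.

**Corollary 4.4 (Exact trade-off).** *Let $f$ be generic and $2\le\tau_r<\infty$. With $r$ rounds, $O(d^{1-1/\tau_r}\log^2d)$ samples suffice for any fixed excess loss. With $O(d^{1-1/\tau_r})$ samples, every $r$-round procedure obeying Condition 4.1 has expected excess loss bounded away from zero. If $\tau_r=1$, then $O(\log^2d)$ samples suffice. If $\tau_r=\infty$, then $O(d^{1-\delta})$ samples do not suffice for any $\delta>0$.*

For examples, take $f=\sum_{S\in\mathcal S}c_S\prod_{j\in S}\sin x_j$ with $c_S\neq0$ and $\sum|c_S|<1$. Almost every choice of coefficients is generic. The recursion becomes
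$$N_A(j)=1+\min_{S\ni j}\sum_{l\in S\setminus\{j\}}N_A(l).$$

- For the *chain* $\mathcal S=\{\{1\},\{1,2\},\{2,3\},\dots,\{k-1,k\}\}$, we have $N_{[a]}(a+s)=s$, so $\tau_r=\lceil k/r\rceil$.
- For the *staircase* $\mathcal S=\{[1],\dots,[k]\}$, we have $N_{[a]}(a+s)=2^{s-1}$, so $\tau_r=2^{\lceil k/r\rceil-1}$.

At $k=12$ the exponents of $d$ are as follows.

| Prunings $r$ | 1 | 2 | 3 | 4 | 6 | 12 |
|---|---|---|---|---|---|---|
| Chain | 11/12 | 5/6 | 3/4 | 2/3 | 1/2 | 0 |
| Staircase | 2047/2048 | 31/32 | 7/8 | 3/4 | 1/2 | 0 |

**Corollary 4.5 (Every round can matter).** *For every $r\ge1$ and $\delta>0$, some target is learned in $r+1$ rounds from $O(\log^2d)$ samples, but by no $r$-round procedure obeying Condition 4.1 from $O(d^{1-\delta})$ samples.*

*Proof.* Take disjoint sets $B_1,\dots,B_{r+1}$ of size $p\ge1/\delta$, and let $B_0=\emptyset$. Use the sets $\{j\}\cup B_{t-1}$ for $j\in B_t$, with generic coefficients. If $A=B_1\cup\dots\cup B_t$, the next layer has cost $1$ and all later layers have cost at least $p+1$. Hence $A_t(1)=A_t(p)=B_1\cup\dots\cup B_t$. Apply Theorem 4.3 with $\tau=1$ and Theorem 4.2 with $\tau=p$. □

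## 5. Overview of Proof Technique

### 5.1. Key Technique 1: Signal-Noise Analysis below the Learning Threshold

Between prunings, the learner cannot tell the unexposed coordinates from a random rotation of them. Put $\varepsilon=\sqrt{n/d}$. We show that, given the coordinates in $A$, no unit filter has weight much above $\varepsilon^{N_A(j)}+d^{-1/2}$ on coordinate $j$ (Appendix B). The reason is that the correlation with $j$ is at most $\varepsilon$ times a product of correlations with the coordinates it interacts with. Taking exponents gives (3).

Irrelevant weights have size $d^{-1/2}$. TopK therefore sees $j$ only when $\varepsilon^{N_A(j)}\gg d^{-1/2}$, that is, when $n\gg d^{1-1/N_A(j)}$. A coordinate that has been kept no longer contributes factors of $\varepsilon$. This is the benefit of pruning again.

### 5.2. Key Technique 2: Simulation of Dynamic Pruning

The irrelevant columns that survive pruning are selected using the data, so the remaining columns are no longer independent Gaussians. We remove this dependence by simulating the entire procedure while manufacturing every exposed irrelevant column from one fixed half of the data (Appendix C). The other half stays Gaussian and hides the relevant columns. A small set of decoy columns absorbs the error of the simulation. In every filter, some decoy also outweighs every hidden relevant coordinate.

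For the upper bound, we track the relevant weights by polynomials in the two step sizes (Appendices D and E). The small steps carry signal along the recursion (3) while the noise norm stays small. The large step lifts the signal above the noise entries. The masked steps then remove all powers of $\eta$ before the next round.

## 6. Conclusion and Future Work

For generic sparse targets, the number of mask updates determines the sample exponent of magnitude pruning, and a simple alternating schedule attains it. The results assume isotropic Gaussian inputs and fixed $k$. The lower bound concerns the procedures of Definition 3.2 and is not information-theoretic. It leaves open layers wider than Condition 4.1 allows, other pruning scores, and gradual schedules whose early masks have constant density.

## A. Preliminary Lemmas

We use these standard facts (Vershynin, 2018; Bakry et al., 2014; Muirhead, 1982).

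**Lemma A.1.**

1. *Let $Z$ be an $n\times D$ standard Gaussian matrix with $n=o(D)$. For fixed $\delta>0$, $\|ZZ^\top/D-I\|\le\delta$ except with probability $2e^{-cD}$. The $L^p$ norm of $\|Z\|$ is at most $C_p\sqrt D$. If $L=o(D)$, then with high probability all submatrices with at most $L$ columns have norm $o(\sqrt D)$.*
2. *Under a density $e^{-W}$ with $\nabla^2W\succeq I$, every $1$-Lipschitz $g$ satisfies $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{t^2/2}$.*
3. *Let $T_\kappa$ multiply $\mathrm{He}_\alpha$ by $\prod_l\kappa_l^{\alpha_l}$. For $p\ge2$ and $0\le\kappa_l\le(p-1)^{-1/2}$, hypercontractivity gives $\|T_\kappa g\|_p\le\|T_{\sqrt{p-1}\,\kappa}\,g\|_2$.*
4. *Take a uniform orthonormal $q$-frame in $\mathbb R^{D}$, with $q\le d_0\le D/2$. The Gram matrix $Y$ of its first $d_0$ coordinates has density*
$$\psi(Y)\propto\det(Y)^{(d_0-q-1)/2}\det(I-Y)^{(D-d_0-q-1)/2}\qquad(0\prec Y\prec I),$$
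*and $\mathbb E\|(D/d_0)Y-I\|_F^2\le Cq^2/d_0$.*
5. *For large $d_0$, a uniform unit vector in $\mathbb R^{d_0}$ has an entry of magnitude at least $\sqrt{\log d_0/(2d_0)}$, except with probability $2e^{-d_0^{1/4}}$.*

The next lemma is the usual conditioning argument for adaptive matrix queries (see, e.g., Simchowitz et al., 2018).

**Lemma A.2.** *Let $Z=Z_0O$, with $Z_0$ fixed and $O$ Haar orthogonal. An algorithm adaptively requests vectors $Z^\top\rho$ and $Z\omega$. Consider the group of orthogonal maps fixing all the vectors $Z^\top\rho$ and $\omega$ so far. It acts transitively, by right multiplication, on the matrices with Gram matrix $Z_0Z_0^\top$ that agree with the answers. Given the history, $Z$ has the unique invariant law on this set.*

*Proof.* Append the rows $\omega^\top$ to two such matrices. The enlarged matrices have equal Gram matrices, so they differ by an orthogonal map. This map fixes every $\omega$ and every $Z^\top\rho$, which proves transitivity. Invariance follows by induction. Conditioning an invariant law on a new answer leaves it invariant under the subgroup that fixes the new vector. □

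## B. Signal Learning without Pruning

Fix $A\subsetneq[k]$ and put $H=[k]\setminus A$. We study an auxiliary Bayesian model. The matrix $U=(u_j)_{j\in H}$ has independent $\mathcal N(0,I_D/D)$ columns. The inputs $(\xi_i,z_i)\in\mathbb R^A\times\mathbb R^D$ are independent standard Gaussians. The label $y_i$ has mean $f(\xi_i,U^\top z_i)$.

Assume $n=o(D)$, and put $\varepsilon=\sqrt{n/D}$. Let $Z$ have rows $z_1,\dots,z_n$. The posterior is
$$\pi(dU)\propto e^{-D\|U\|_F^2/2}\prod_{i\le n}p_i(U^\top z_i)\,dU,\qquad p_i(v)=\tfrac12\big(1+y_if(\xi_i,v)\big)\in[c,1].$$
Write $M=\mathbb E_\pi U$, with columns $\bar u_j$. Integration by parts gives
$$\bar u_j=\frac1D\sum_{i\le n}g_{ij}z_i,\qquad g_{ij}=\mathbb E_\pi\Big[\frac{\partial_jp_i}{p_i}(U^\top z_i)\Big],\qquad |g_{ij}|\le C.\tag{4}$$
Let $\Omega$ be the event $\|ZZ^\top/D-I\|\le\delta$, for a small constant $\delta\le1/4$ chosen below. On $\Omega$, equation (4) gives $\|M\|\le C\varepsilon$.

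**Lemma B.1.** *On $\Omega$, for every unit vector $e$, every $j\in H$ and every real $t$,*
$$\mathbb E_\pi\exp\big(t\sqrt D\,\langle e,u_j-\bar u_j\rangle\big)\le e^{Ct^2}.$$

*Proof.* We use the Gaussian splitting of Bauerschmidt & Bodineau (2019). Write $e=Z^\top b+e'$ with $Ze'=0$. Then $|b|^2\le2/D$. Under $\pi$, the variable $\langle e',u_j\rangle$ is a centered Gaussian of variance at most $1/D$, independent of $T=ZU$. It suffices to show that centered unit linear functionals of $T$ are sub-Gaussian with a constant parameter.

Under the prior, the columns of $T$ are $\mathcal N(0,\Sigma)$ with $\Sigma=ZZ^\top/D$. Split $T=Y+\Xi$ into independent Gaussians, where $\Xi$ has independent entries of variance $1-2\delta$. The columns of $Y$ have covariance $\Sigma'=\Sigma-(1-2\delta)I$, and $\delta I\preceq\Sigma'\preceq3\delta I$. The posterior density of $Y$, with rows $Y_i$, is proportional to
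$$\exp\big(-\tfrac12\operatorname{tr}Y^\top\Sigma'^{-1}Y\big)\prod_i\tilde p_i(Y_i),\qquad \tilde p_i(v)=\mathbb E\,p_i(v+\Xi_i).$$
We have $\|\nabla^2\log\tilde p_i\|\le C_0$, where $C_0$ depends only on $f$. Choose $\delta$ with $1/(3\delta)\ge C_0+1$. Lemma A.1(2) then applies to $Y$.

Given $Y$, the rows $\Xi_i$ are independent, with densities at most a constant times their prior density. A unit linear functional of $T$ minus its conditional mean is therefore conditionally sub-Gaussian with a constant parameter. The conditional mean of $T_i$ is $Y_i+(1-2\delta)\nabla\log\tilde p_i(Y_i)$, which is $(1+C_0)$-Lipschitz in $Y_i$. Combining the two bounds proves the claim. □

**Lemma B.2.** *Let $g:\mathbb R^k\to\mathbb R$ be bounded and Lipschitz. Let $\mathcal B$ be a finite set such that every $\alpha$ with $\hat g(\alpha)\ne0$ dominates some $\beta\in\mathcal B$. For a fresh input $(\xi,z)$, fixed $p\ge2$ and large $D$,*
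$$\big\|\mathbb E_\pi g(\xi,U^\top z)\big\|_p\le C_p\Big(\sum_{\beta\in\mathcal B}\Big\|\prod_{l\in H}|\bar u_l|^{\beta_l}\Big\|_p+D^{-1/2}\Big).$$

*Proof.* The contribution of $\Omega^c$ is exponentially small. Condition on training data in $\Omega$ and on $\xi$. Put $U_0=U-M$, $Q=M^\top M$ and $\mu=M^\top z$. Define
$$\Psi(\mu,v)=\mathbb E_\pi g(\xi,\mu+U_0^\top v).$$
We must bound $\Psi(\mu,z)$. By Lemma B.1, $\Psi$ is $C/\sqrt D$-Lipschitz in $v$.

Let $\tilde z$ be $z$ with its component in the column span of $M$ resampled. This span has dimension at most $k$, so replacing $z$ by $\tilde z$ costs $C_p/\sqrt D$ in $L^p$. Now $\tilde z$ is independent of $\mu$. By Gaussian concentration, averaging over $\tilde z$ costs another $C_p/\sqrt D$. The result is
$$\mathbb E_\pi\mathbb E_\zeta\, g\big(\xi,\mu+(U_0^\top U_0)^{1/2}\zeta\big),\qquad\zeta\sim\mathcal N(0,I_H).$$

Next,
$$U_0^\top U_0-(I-Q)=(U^\top U-I)-M^\top U_0-U_0^\top M .$$
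The last two terms have posterior expected norm at most $C/\sqrt D$. By Jensen's inequality, the $L^p$ norm over the data of $\mathbb E_\pi\|U^\top U-I\|$ is at most its prior counterpart, which is $C_p/\sqrt D$. Also $I-Q\succeq I/2$, and
$$\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|/\lambda_{\min}(S')^{1/2}$$
for $S\succeq0$ and $S'\succ0$. Up to a further error $C_p/\sqrt D$, we are thus left with
$$\mathbb E_\zeta\, g\big(\xi,\mu+(I-Q)^{1/2}\zeta\big),\qquad\mu\sim\mathcal N(0,Q).\tag{5}$$

Put $\kappa_l=\sqrt k\,|\bar u_l|=o(1)$. Cauchy–Schwarz gives $Q\preceq\operatorname{diag}(\kappa_l^2)$. Expression (5) is the conditional mean of $g(\xi,\cdot)$ given a Gaussian summand of its argument with covariance $Q$. Enlarging this summand to covariance $\operatorname{diag}(\kappa_l^2)$ can only increase the $L^p$ norm, by Jensen's inequality. The norm of (5) is therefore at most
$$\|T_\kappa g(\xi,\cdot)\|_p\le\|T_{\sqrt{p-1}\,\kappa}\,g(\xi,\cdot)\|_2\le\|g\|_\infty\max_{\beta\in\mathcal B}\prod_{l\in H}\big(\sqrt{p-1}\,\kappa_l\big)^{\beta_l}.$$
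The last step uses the assumption on the Hermite support. Take the $L^p$ norm over the data. □

**Lemma B.3.** *For fixed $p\ge2$, fixed $s\in\mathbb N$ and $j\in H$,*
$$\|\bar u_j\|_p\le C_{p,s}\big(\varepsilon^{\min\{N_A(j),s\}}+D^{-1/2}\big).$$

*Proof.* We use a leave-one-out, or cavity, argument (Talagrand, 2011). Induct on $s$, for all fixed $p$ and all sample sizes up to $n$. The case $s=0$ follows from $\|\bar u_j\|_p\le\|u_j\|_p$.

By (4), Hölder's inequality and exchangeability of the samples,
$$\|\bar u_j\|_p\le C_p\,\varepsilon\,\|g_{1j}\|_{2p}.$$
Let $\pi'$ be the posterior without sample $1$. Then $g_{1j}=\mathbb E_{\pi'}[\partial_jp_1]/\mathbb E_{\pi'}[p_1]$, so
$$|g_{1j}|\le C\,\big|\mathbb E_{\pi'}\partial_jf(\xi_1,U^\top z_1)\big| .$$
The input $(\xi_1,z_1)$ is fresh for $\pi'$, and $\widehat{\partial_jf}(\beta)=\hat f(\beta+e_j)$. Apply Lemma B.2 with $\mathcal B=\mathcal M_j$, followed by Hölder's inequality and the induction hypothesis. This gives
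$$\|g_{1j}\|_{2p}\le C\Big(\sum_{\beta\in\mathcal M_j}\varepsilon^{\sum_{l\in H}\beta_l\min\{N_A(l),s\}}+D^{-1/2}\Big).$$
By (3), each exponent is at least $\min\{N_A(j)-1,s\}$. This proves the case $s+1$. □

We now return to Definition 3.1. Here and in Appendix C, $X$ has an extra row $x_{n+1}$, the test input, whose label is not observed. Fix a set $I_1$ of at least $d/4$ irrelevant columns. Let $\mathcal G_A$ be generated by the labels, the columns outside $H\cup I_1$, the Gram matrix $G_{H\cup I_1}$, and any independent seeds. These $\sigma$-fields increase with $A$.

**Proposition B.4.** *Let $n=O(d^{1-1/(\tau+1)})$ and $A\subseteq[k]$.*

1. *For $\mathcal G_A$-measurable unit vectors $\rho_1,\dots,\rho_q$ and $\theta\ge1$,*
$$\mathbb P\Big(\max_{i\le q}\ \max_{j:\,N_A(j)>\tau}|\langle\rho_i,X_j\rangle|>\theta\Big)\le C\theta^{-2}+Cqe^{-c_1\theta^2}+o(1),$$
*where $c_1>0$ depends only on $f$.*
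2. *Every $\mathcal G_A$-measurable $g\in[-1,1]$ satisfies $\mathbb E(g-f(x_{n+1}))^2\ge\|f-f_A\|_2^2-o(1)$.*

*Proof.* Assume $H\ne\emptyset$, since otherwise there is nothing to prove. Let $D=|H\cup I_1|$ and $Z=X_{H\cup I_1}O^\top$, with $O$ an independent Haar matrix. Then $Z$ is Gaussian and independent of $O$. Moreover $X_H=ZV$, where $V=(v_j)_{j\in H}$ consists of columns of $O$. Since $G_{H\cup I_1}=ZZ^\top$, the $\rho_i$ and $g$ are functions of $Z$, the labels, the other columns and the seeds.

Let $R$ be an independent copy of $(U^\top U)^{1/2}$ under the Gaussian prior. Then $U:=VR$ has that prior, and $\mathbb E\|R-I\|^2\le C/D$. Generate the labels from $U^\top z_i$ in place of $V^\top z_i$. Because $f$ is Lipschitz and bounded away from $\pm1$, this changes the joint law by at most $Cn/D=o(1)$ in relative entropy. We may therefore work in the auxiliary model.

With high probability $|Z^\top\rho_i|\le2\sqrt D$ for all $i$. In that case
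$$|\langle Z^\top\rho_i,v_j\rangle|\le2\sqrt D\,\big(|\bar u_j|+\|R-I\|\big)+|\langle Z^\top\rho_i,u_j-\bar u_j\rangle| .$$
We have $\varepsilon^{\tau+1}=O(D^{-1/2})$. If $N_A(j)>\tau$, the first term thus has bounded second moment by Lemma B.3. It does not depend on $i$. Apply Chebyshev's inequality to it, and Lemma B.1 with a union bound to the second term. This proves part 1.

For part 2, replacing $V$ by $U$ in the test target changes it by $o(1)$ in $L^2$. The best predictor of $f(\xi_{n+1},U^\top z_{n+1})$ is its posterior mean. Apply Lemma B.2 to $f-f_A$ with $\mathcal B=\{e_l:l\in H\}$. Together with Lemma B.3, it shows that this mean is within $o(1)$ of $f_A(\xi_{n+1})$ in $L^2$. □

## C. TopK Pruning: Proof of Theorem 4.2

Set
$$q=mr,\qquad d_0=\lfloor\sqrt{d/L}\rfloor,\qquad\theta=\tfrac13\sqrt{\log d_0}.$$
Then $d_0\to\infty$. Choose $c$ in Condition 4.1 so that $q\le d_0^{1/8}$ for large $d$ and $qe^{-c_1\theta^2}\to0$. By adding ignored samples, assume $n\ge q$. Write $A_t=A_t(\tau)$ and $H_t=[k]\setminus A_t$.

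The test row has coefficient zero in every filter. Once it is included in $X$, the prediction $g=\tanh(F(x_{n+1})/2)$ is a function of the final view.

Choose a uniformly random set $I_0$ of $d_0$ irrelevant coordinates, the *decoys*, independently of everything else. Split the set $I$ of remaining irrelevant coordinates into halves $I_1,I_2$ by a fixed rule. Then
$$\mathbb P(E_r\cap I_0\ne\emptyset)+\mathbb P(E_0\cap[k]\ne\emptyset)\le\frac{Ld_0}{d-k}+\frac{kL}{d}=o(1).\tag{6}$$

### C.1. The Censored Procedure

The *censored* procedure follows the rules of the original one with three changes:

- It starts from $E_0\cap I$.
- Just before the pruning of round $t$, it sets all entries in columns $H_t\cup I_0$ to zero.
- It halts if it would exceed the budget.

Call a run *dominated* if, for every round $t$ and every nonzero coefficient vector $\rho$ of that round,
$$|\langle\rho,X_j\rangle|<\max_{l\in I_0}|\langle\rho,X_l\rangle|\qquad\text{for all }j\in H_t.\tag{7}$$

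**Lemma C.1.** *If the censored run is dominated and neither event in (6) occurs, it coincides with the original run.*

*Proof.* Suppose the runs agree before round $t$. The columns in $H_t\cup I_0$ are then unexposed, so their filter entries are $\langle\rho,X_j\rangle$. The original run keeps no decoy entry. By (7) it keeps no entry in $H_t$, since it would also have to keep a larger decoy entry of the same filter. Setting entries that are not kept to zero does not change the kept set. □

We may organize the censored procedure so that it reads $X_I$, beyond its Gram matrix, through two kinds of query. A *row query* returns $T_i=X_I^\top\rho_i$. A *column query* returns $c_l=X_l$ when $l\in I$ becomes exposed.

Each round makes $m$ row queries before pruning. Gram–Schmidt, with padding by a fixed rule, makes $\rho_1,\dots,\rho_q$ orthonormal and puts all coefficient vectors used so far in the span of the queries made so far. The *record* is the list of queries and answers.

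### C.2. Exact Simulation

The simulator applies the same decision rules but makes up the answers. It maintains orthonormal vectors $\omega_l\in\mathbb R^{I}$ supported on $I_2$, one for each column query.

- At a row query $\rho_i$, it is supplied with the numbers $\Gamma_{ii'}=\rho_i^\top G_I\rho_{i'}$ for $i'\le i$. It draws $T_i\in\mathbb R^I$ uniformly subject to $\langle T_i,T_{i'}\rangle=\Gamma_{ii'}$ for $i'\le i$, and $(T_i)_l=\langle\rho_i,c_l\rangle$ for exposed $l\in I$.
- At a column query $l$, it chooses by a fixed rule a unit vector $\omega_l$ supported on $I_2$ and orthogonal to the earlier ones. It requires $\langle X_I^\top\rho_i,\omega_l\rangle=(T_i)_l$ for all row queries so far. It answers $c_l=X_I\omega_l$.

The simulator halts if a step is impossible. A halted run makes its remaining orthonormal row queries by a fixed rule, uses zero filters, and outputs $0$.

Let $\mathcal C$ consist of the procedure's seed, $E_0$, $I_0$, the labels, $X_{[k]}$, $X_{I_0}$ and $G_I$.

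**Lemma C.2.** *The laws of $(\mathcal C,\text{record})$ for the simulator and the censored procedure are within $o(1)$ in total variation.*

*Proof.* First allow the simulator to choose $\omega_l$ anywhere in $\mathbb R^I$ when no choice supported on $I_2$ exists. By construction, the assignment
$$T_i\mapsto X_I^\top\rho_i,\qquad e_l\mapsto\omega_l$$
preserves inner products. It extends to an orthogonal map $O$ of $\mathbb R^I$, so every step is possible.

We show by induction that the two records have the same law given $\mathcal C$. Given $\mathcal C$, the matrix $X_I$ is uniform with Gram matrix $G_I$, and Lemma A.2 applies to both processes.

At a row query, that lemma says that the true answer is uniform on the sphere from which the simulator samples. At a column query, condition also on the simulator's vectors $X_I^\top\rho_i$ and $\omega_l$, including the new $\omega_l$. Right multiplication by $O$ maps the matrices consistent with the simulator's history onto those consistent with the same record in the censored run. It maps the invariant law to the invariant law. Hence $X_I\omega_l=X_IOe_l$ has the law of the true answer.

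It remains to show that the extra freedom is rarely used. By Lemma A.1(1) and equality in law, with high probability
$$\sum_lc_lc_l^\top\preceq\tfrac d8I\qquad\text{and}\qquad G_{I_2}\succeq\tfrac d4I .$$
Work on this event. Suppose the earlier vectors $\omega_{l'}$ are supported on $I_2$, and let $\Pi$ project onto their orthogonal complement in $\mathbb R^{I_2}$. For $\rho=\sum_ib_i\rho_i$,
$$|\Pi X_I^\top\rho|^2=\rho^\top G_{I_2}\rho-\sum_{l'}\langle\rho,c_{l'}\rangle^2\ \ge\ \langle\rho,c_l\rangle^2=\Big(\sum_ib_i(T_i)_l\Big)^2 .$$
The linear constraints on $\omega_l$ thus have a solution of norm at most $1$ in the range of $\Pi$. Since $|I_2|>L+q$, they also have one of norm exactly $1$. □

### C.3. Removing the Hidden Columns

The numbers $\Gamma_{ii'}$ are not measurable with respect to $\mathcal G_{A_t}$. In the *blind* run we instead supply, at a query $i$ of round $t$,
$$\Gamma_{ii'}+\Delta_{ii'}=\rho_i^\top G_{H_t\cup I}\,\rho_{i'},\qquad \Delta_{ii'}=\sum_{j\in H_t}\langle\rho_i,X_j\rangle\langle\rho_{i'},X_j\rangle\qquad(i'\le i).$$
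Extend $\Gamma$ and $\Delta$ symmetrically. By induction, the blind run up to the end of round $t$ is $\mathcal G_{A_t}$-measurable. Its row queries and coefficient vectors in round $t$ are therefore $\mathcal G_{A_{t-1}}$-measurable.

Let $\mathcal E$ be the event that $|\langle\rho,X_j\rangle|\le\theta|\rho|$ for every $t$, every $j\in H_t$, and every row query or coefficient vector $\rho$ of round $t$. The sets $A_t$ take at most $k+1$ values. Applying Proposition B.4(1) once for each value shows that $\mathcal E$ has high probability in the blind run.

Put $G_*=G_{I_0\cup I_1}$ and $d_*=|I_0\cup I_1|$. Let $\mathcal C'$ consist of all seeds, $E_0$, $I_0$, the labels, the columns outside $I_0\cup I_1$, and $G_*$.

**Lemma C.3.** *The laws of $(\mathcal C',\text{record})$ in the exact and blind runs are within $o(1)$ in total variation. In the exact run, with high probability, $\rho^\top G_{I_0}\rho\ge d_0|\rho|^2/4$ throughout the span of the row queries.*

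*Proof.* Assume $q\ge1$, since otherwise the runs are identical. Condition on $\mathcal C'$. We may assume $G_*\succeq(d_*/2)I$.

Let $P=(\rho_1,\dots,\rho_q)$. Let $R$ be the lower triangular matrix with positive diagonal such that $RP^\top G_*PR^\top=I$. In either run, Lemma A.2 shows that each column of $X_{I_0\cup I_1}^\top PR^\top$ is a uniform unit vector orthogonal to the earlier ones. Hence
$$J=RP^\top G_{I_0}PR^\top$$
has the density $\psi$ of Lemma A.1(4), with $D=d_*$.

Call $J$ *typical* if $\|(d_*/d_0)J-I\|\le d_0^{-1/4}$. This has high probability because $q\le d_0^{1/8}$. Typicality implies the second assertion.

Encode the supplied numbers by
$$Y=R\big(P^\top(G_*+G_{I_2})P-\Gamma^{\rm supplied}\big)R^\top .$$
Reveal the lower triangle of $Y$ row by row. The first $i-1$ rows determine $\rho_1,\dots,\rho_i$ and the first $i$ rows of $R$. Row $i$ then determines the numbers supplied at query $i$. The whole run, including whether $\mathcal E$ occurs, is thus a function of $Y$. It is the same function in both cases.

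In the exact run $Y=J$. In the blind run $Y+S(Y)=J$, where $S(Y)=R\Delta R^\top$. Row $i$ of the lower triangle of $S(Y)$ depends only on earlier rows of $Y$. By Fubini's theorem, $Y\mapsto Y+S(Y)$ is therefore a bijection preserving Lebesgue measure. The two densities of $Y$ are
$$\psi(Y)\qquad\text{and}\qquad\psi(Y+S(Y)).$$

Suppose $\mathcal E$ holds and $Y+S(Y)$ is typical. The sets $H_t$ decrease, so $|\Delta_{ii'}|\le k\theta^2$ and $\|S(Y)\|_F\le2qk\theta^2/d_*$. For large $d$, every $Y'$ on the segment from $Y$ to $Y+S(Y)$ satisfies $\|(d_*/d_0)Y'-I\|\le2d_0^{-1/4}$. There
$$\nabla\log\psi(Y')=\tfrac{d_0-q-1}{2}\,Y'^{-1}-\tfrac{d_*-d_0-q-1}{2}\,(I-Y')^{-1}.$$
Both terms equal $\frac{d_*}2\big(I+O(d_0^{-1/4})\big)$ in operator norm. Consequently
$$|\log\psi(Y)-\log\psi(Y+S(Y))|\le Cq^{3/2}\theta^2d_0^{-1/4}=o(1).$$
The densities thus have ratio $1+o(1)$ on a set that has high probability in the blind run. □

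### C.4. Population Loss

By Lemma C.3, $\mathcal E$ has high probability in the exact simulation. That run depends on $X_{I_0}$ only through $G_{I_0}$. Given $G_{I_0}$ and the run, $X_{I_0}^\top\rho$ has a uniform direction for each nonzero coefficient vector $\rho$.

Combine Lemmas C.3 and A.1(5) with a union bound over the $q$ filters. With high probability, all these vectors satisfy
$$\max_{l\in I_0}|\langle\rho,X_l\rangle|\ge|\rho|\sqrt{(\log d_0)/8}>\theta|\rho| .$$
The exact simulation is therefore dominated with high probability.

Domination depends only on $\mathcal C$ and the record. By Lemma C.2, the censored run is also dominated with high probability. By (6) and Lemma C.1, it then coincides with the original run with high probability. The censored run exposes no coordinate of $H_t$ by time $t$. This proves part 1 of Theorem 4.2.

The bounded variable $(g-f(x_{n+1}))^2$ is determined by the record together with either $\mathcal C$ or $\mathcal C'$. Its expectation is thus the same, up to $o(1)$, in the original, censored, exact and blind runs. In the blind run $g$ is $\mathcal G_{A_r}$-measurable. Proposition B.4(2) and (1) give part 2. □

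## D. Gradient Calculation and Update Rule

Write $w_s=(v_s,w_s^\perp)$ with $v_s\in\mathbb R^k$. Define the population gradient
$$\mathsf G_s=\mathbb E\Big[\big(f(x)-\tanh(F(x)/2)\big)\,\sigma'\big(\langle w_s,x\rangle+\tfrac12\big)\,x\Big].$$

**Lemma D.1.** *Suppose $|v_s|=o(1)$ and $|w_s^\perp|=1+o(1)$. Uniformly in $j$,*
$$\mathsf G_{s,j}=\mathbb 1\{j\le k\}\sum_{\beta\in\mathcal M_j}\Big(\frac{\vartheta_{\beta+e_j}}{\beta!}+o(1)\Big)v_s^\beta+O\big(\max_{s'}|w_{s',j}|\big).$$

*Proof.* Approximate $\sigma'$ by a smooth increasing function $\chi$ with limits $0$ and $1$, and integrate by parts in $x_j$. The term with $\chi'$ is $O(|w_{s,j}|)$, because $\int\chi'=1$ and $\langle w_s,x\rangle$ has bounded density. The derivative of $\tanh(F/2)$ has magnitude at most $\max_{s'}|w_{s',j}|$.

The remaining term vanishes for $j>k$. For $j\le k$, its limit is
$$\mathbb E\big[\partial_jf(z)\,\phi(\langle v_s,z\rangle)\big]=\sum_\alpha\frac{\hat f(\alpha+e_j)}{\alpha!}\,v_s^\alpha\,\mathbb E\phi^{(|\alpha|)}(\langle v_s,z\rangle),$$
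where $z\sim\mathcal N(0,I_k)$ and $\phi(t)=\Phi((t+\frac12)/|w_s^\perp|)$. The identity is Parseval's formula.

The indices $\alpha\in\mathcal M_j$ give the stated main terms. Every other nonzero term has $\alpha\ge\beta'=\beta+e_l$ for some $\beta\in\mathcal M_j$ and some $l$. Since $\alpha!\ge(\alpha-\beta')!$, Parseval's formula for $\phi^{(|\beta'|)}$ gives
$$\sum_{\alpha\ge\beta'}\frac{\big(v_s^\alpha\,\mathbb E\phi^{(|\alpha|)}\big)^2}{\alpha!}\le\big(v_s^{\beta'}\big)^2\,\|\phi^{(|\beta'|)}\|_\infty^2 .$$
By Cauchy–Schwarz, these terms sum in absolute value to $O(|v_s^{\beta'}|)=o(1)\,|v_s^\beta|$. □

Put $\nu=\eta^{\tau-1}/\sqrt{\log d}$, so that $\sqrt{(\log d)/B}\le\nu$. Each summand in (2) has sub-Gaussian coordinates, and there are finitely many steps and filters. With high probability, every unmasked update is therefore
$$w_{s,j}\leftarrow w_{s,j}+\gamma a_s\mathsf G_{s,j}+O(\gamma\nu),\tag{8}$$
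uniformly in $s$ and $j$. For every fixed $g\ge0$, the parameters satisfy
$$\eta\nu\sqrt d=o(1),\qquad \eta=o(\lambda^g),\qquad \nu=o(\eta^{\tau-1}\lambda^g).\tag{9}$$

## E. Two-Stage Analysis: Proof of Theorem 4.3

### E.1. First Stage: Finding the Mask

The algorithm uses $r(2\tau-1)B=o(d^{1-1/(\tau+1)})$ samples and a constant budget. By Theorem 4.2, with high probability it keeps no coordinate of $H_t$ in round $t$, and $E_0\cap[k]=\emptyset$. We work on this event and on (8).

Define formal polynomials $\mathcal V_j$ in $\eta,\lambda$ and $\vartheta$. They start at zero. A step of size $\gamma\in\{\eta,\lambda\}$ performs the simultaneous updates
$$\mathcal V_j\leftarrow\mathcal V_j+\gamma\sum_{\beta\in\mathcal M_j}\frac{\vartheta_{\beta+e_j}}{\beta!}\,\mathcal V^\beta .\tag{10}$$
At the pruning and the masked steps of round $t$, set $\mathcal V_j=0$ for $j\in H_t$. All coefficients are nonnegative rationals, so no formal cancellation occurs.

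If $\mathcal V_j\ne0$, let $\mathfrak m_j=\eta^{e}\lambda^{g}$ be its monomial with lexicographically least $(e,g)$. Call $e$ the *order* of $j$. If $\mathcal V_j=0$, put $\mathfrak m_j=0$ and let the order be infinite. By (9), every other monomial of $\mathcal V_j$ is $o(\mathfrak m_j)$. The coefficient of $\mathfrak m_j$ is a nonzero polynomial $P_j(\vartheta)$, homogeneous of degree $e+g$.

**Lemma E.1.** *At the pruning of round $t$, every $j\in A_t$ has order at most $\tau-1$. At the end of that round it has order $0$.*

*Proof.* By induction on $t$, the coordinates of $A=A_{t-1}$ have order $0$ throughout the round. A minimizing $\beta$ in (3) involves only coordinates of smaller cost. By induction on $i$, after $i$ small steps every $j$ with $N_A(j)\le i$ has order at most $N_A(j)$.

After the large step, every $j$ with $1\le N_A(j)\le\tau$ therefore has order at most $\sum_l\beta_lN_A(l)=N_A(j)-1$.

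The same induction shows that after $i$ masked steps, every $j\in A_t$ with $N_A(j)\le i+1$ has order $0$. □

**Lemma E.2.** *Throughout the $r$ rounds, for every filter $s$:*

1. *$w_{s,j}=\mathcal V_j(\eta,\lambda,a_s\vartheta)+o(\mathfrak m_j)+O(\nu)$ for $j\in[k]$.*
2. *$w_{s,j}$ is within $O(\lambda)$ of its initial value for $j\in E_0$.*
3. *All other entries are $O(\nu)$. Their total Euclidean norm is $o(1)$ whenever a gradient is evaluated.*

*Moreover, the pruning of round $t$ keeps all of $A_t$ in every filter.*

*Proof.* We induct over the finitely many operations. The three statements hold initially. Before each step they imply the hypotheses of Lemma D.1.

*Gradient steps.* Statement 1 gives
$$v_s^\beta=\mathcal V(\eta,\lambda,a_s\vartheta)^\beta+o(\mathfrak m^\beta)+O(\nu).$$
Insert this into Lemma D.1 and (8), and compare with (10). The new error is
$$o(\mathfrak m_j)+\gamma\sum_{\beta\in\mathcal M_j}o(\mathfrak m^\beta)+O(\gamma\,\mathfrak m_j)+O(\nu).$$
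The new leading monomial is the largest of $\mathfrak m_j$ and the $\gamma\mathfrak m^\beta$. Since $\gamma=o(1)$, statement 1 is preserved. In masked steps, the coordinates of $A_t$ are updated in this way, and those of $H_t$ stay zero.

Entries in $E_0$ change by $O(\gamma)$. The remaining irrelevant entries change by $O(\gamma\nu)$. A small dense step thus adds $O(\eta\nu\sqrt d)=o(1)$ to their norm. The large dense step is followed immediately by pruning. After pruning and during masked steps, each filter has at most $K$ nonzero entries, so this norm is $O(\nu)$.

*Pruning.* Let $j\in A_t$. Genericity and homogeneity give $|P_j(a_s\vartheta)|=|P_j(\vartheta)|>0$. By Lemma E.1 and (9), $|w_{s,j}|/\nu\to\infty$.

Only the coordinates in $[k]\cup E_0$ can exceed a suitable constant times $\nu$, and there are at most $K$ of them. Hence $A_t$ is kept, and every removed entry is $O(\nu)$. The coordinates of $H_t$ are removed, as they are in (10). All three statements are preserved. □

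This proves part 1 of Theorem 4.3.

### E.2. Second Stage: Population Loss

Suppose $A_r=[k]$. With high probability every filter's mask contains $[k]$ and has at most $K$ elements.

Finite ReLU networks are dense in Gaussian $L^2$. This follows from Hornik's (1991) density theorem for bounded nonconstant activations, applied to $\sigma(t+1)-\sigma(t)$. Choose
$$F^*(x)=\sum_{i\le Q}c^*_i\,\sigma\big(\langle v^*_i,x_{[k]}\rangle+b^*_i\big),\qquad\|F^*-2\operatorname{artanh}f\|_2\le\epsilon/4 .$$

Say that a redrawn neuron *matches* $i$ if its weights and bias lie within distance $\delta$ of $((v_i^*,0),b_i^*)$. Its feature then differs from the $i$th feature by at most $\delta$ in $L^2$. Choose $\delta$ so that $\delta\sum_i|c_i^*|\le\epsilon/4$.

Each neuron has at most $K+1$ redrawn parameters. Its probability of matching a given $i$ is thus bounded below in terms of $f,K,\epsilon$. For $m\ge m_0(f,K,\epsilon)$, distinct neurons match all $i\le Q$ with probability at least $1-\epsilon/4$. The logistic loss is $1$-Lipschitz. On this event, some output vector of norm at most $R=|c^*|$ has excess loss at most $\epsilon/2$.

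The loss is convex in the output vector. Its stochastic gradient has second moment at most $m(K+1)$, averaged over the redraw. Run projected SGD on the ball of radius $R$, from zero, for $n_0$ steps of size $R/\sqrt{m(K+1)n_0}$. The standard bound for the averaged iterate gives expected suboptimality at most $R\sqrt{m(K+1)/n_0}$. This is at most $\epsilon/4$ for some $n_0$ independent of $d$.

If the mask or the matching fails, the zero vector is still feasible and has loss $\log2$. The expected excess loss is therefore at most
$$\epsilon/2+\big(\epsilon/4+o(1)\big)\log2+\epsilon/4\le\epsilon$$
for all large $d$. This proves part 2. □
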